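# Rationing Clusters: The Exact Worst-Case Price of Multi-Modality in Information-Theoretic Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-modal clustering builds one clustering per data type, and that clustering has to serve every contingency table in which the type appears. This paper asks what fraction of its own optimal mutual information each table can be promised, simultaneously with all the others. We answer the question exactly for every fixed interaction graph, in the limit where the common number $k$ of clusters per modality grows. First, we propose *rationing*, a method that merges separately computed co-clusterings into one multi-modal clustering. We then construct data on which no method does asymptotically better. For three pairwise interacting modalities, the limiting guarantee is $4/27$. For $d$-regular graphs, it is asymptotic to $(1-1/\mathrm e)^2/d^2$ for large $d$. For finite $k\ge2$, a positive guarantee exists if and only if $k$ exceeds the maximum degree. Finally, on our worst-case data for any connected graph with at least two edges, maximizing any weighted sum of the pairwise terms leaves some table with a vanishing fraction. So does clique-wise optimization with an exact edge solver.

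**Categories and Subject Descriptors:** I.5 [Pattern Recognition]: Clustering

**General Terms:** Algorithms, Theory

**Keywords:** Information-theoretic clustering, multi-modal clustering, simultaneous approximation

## 1. INTRODUCTION

A practitioner who clusters email has more than one table at hand: messages contain words, messages involve correspondents, and correspondents use words. Each table could be co-clustered separately, but that would produce two different clusterings of every data type. Multi-modal methods insist on one. Two ways of reconciling the tables have been proposed in the information-theoretic setting:

- **Weigh the tables.** Bekkerman et al. [1] maximize a weighted sum of mutual information terms, one per table.
- **Let the tables take turns.** The DataLoom algorithm of Bekkerman and Scholz [2] removes the weights by *Clique-Wise Optimization (CWO)*, which optimizes one table at a time.

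DataLoom's running time is linear in the number of tables, and its authors suggest applying it to more modalities. We study what additional modalities cost in information. We compare each table with its own best co-clustering into $k\times k$ clusters, and ask for the largest fraction that can be promised to all tables at once, on all data. This quantity limits every method, whatever its running time.

We determine its limit as $k\to\infty$ for every fixed interaction graph. Here are some of the values, where $\kappa=1-\exp(-1)\approx0.632$.

| Interaction graph | Limiting guarantee |
|---|---|
| Path on three modalities | $(3-\sqrt5)/2\approx0.382$ |
| Triangle, or any cycle | $4/27\approx0.148$ |
| Star with $d$ leaves | $(1+O(1/d))\,\kappa/d$ |
| Any $d$-regular graph | $(1+O(1/d))\,\kappa^2/d^2$ |

In Sections 2 and 3 we define the problem and the *shares* in which its solution is expressed. In Section 4 we present the rationing algorithm and find how many clusters are needed for any guarantee at all. In Section 5 we construct the matching worst case. In Section 6 we characterize all asymptotically achievable promises, including unequal ones, derive the table above, and analyze weighted sums and CWO.

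## 2. MULTI-MODAL INFORMATION-THEORETIC CLUSTERING

Let $G$ be a simple *interaction graph* with edge set $\mathcal E$ and no isolated nodes. Node $i$ has degree $d_i$, and $\Delta=\max_i d_i$. As in [2], an *input* consists of a finite variable $X_i$ for each node and a joint distribution $p(X_i,X_j)$ for each edge $e=\{i,j\}$. A *$K$-clustering* $\tilde X_i$ is a function of $X_i$ with at most $K$ values. All clusterings are hard, and all logarithms are natural.

Fix $k\ge2$. The co-clustering objective of Dhillon et al. [8] on an edge $e=\{i,j\}$ is $I(\tilde X_i;\tilde X_j)$. Let $\mathrm{OPT}_e$ be its maximum over pairs of $k$-clusterings. Given one clustering per node, the *retention* of $e$ is

$$\rho_e=\frac{I(\tilde X_i;\tilde X_j)}{\mathrm{OPT}_e},$$

with $\rho_e=1$ if $\mathrm{OPT}_e=0$. We allow the multi-modal solution $K\ge k$ clusters per node, and define the *guarantee*

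$$\gamma(G;k,K)=\inf_{\text{inputs}}\ \max_{K\text{-clusterings}}\ \min_{e\in\mathcal E}\ \rho_e .$$

The main case is $K=k$.

The objective of [1] is

$$\sum_{e=\{i,j\}\in\mathcal E}w_e\,I(\tilde X_i;\tilde X_j). \tag{1}$$

CWO instead visits the edges in turn. At each visit it re-clusters the two endpoints with regard to that edge alone.

## 3. SHARING A CLUSTERING

### 3.1 Goals and Related Work

The difficulty of choosing the weights in (1) is well recognized. Greco et al. [11] examine linear combinations and replace them with a notion of agreement between the tables. Ienco et al. [12] give a parameter-free method for star-structured data, and Xu et al. [18] extend information-theoretic co-clustering to several views. Weighted sums are also known to miss the non-convex parts of a trade-off surface [7]. To our knowledge, no earlier work determines the worst-case surface for multi-modal clustering, or even the order of $\gamma$.

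The closest quantitative result concerns a single table. Bhatt et al. [4, Corollary 1] show that $k'<k$ clusters retain at least a fraction $(k'-1)/k$ of the information available with $k$ clusters. Their proof keeps the most informative clusters and merges the rest. With several tables, the clusters kept for different tables overlap. Our goal is to find the exact cost of these overlaps.

Solutions that approximate several optima at once have been studied for scheduling by Stein and Wein [15], for constraint satisfaction by Bhangale et al. [3], and for dimensionality reduction by Tantipongpipat et al. [16]. We borrow several tools from elsewhere:

- Rounding at a vertex of a linear program is standard in multi-objective optimization [10, 16].
- Expressions of the form $1-\prod(1-a_e)$ are familiar from contention resolution [9] and reduced-form auctions [6].
- The induction in Proposition 4.3 is a weighted version of the counting method of Rosenfeld [14] and Wanless and Wood [17].
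- Section 5.1 uses the quadratic approximation of weak mutual information (see, e.g., [5]).

### 3.2 Shares

Suppose that the $d$ edges at a node are served in some order. Edge $e$ is allowed $a_ek$ clusters, and uses them to claim a fraction $a_e$ of the data that is still unclaimed. This suggests the following definition.

Let $S_d(b)$ be the set of vectors $s\ge0$ such that, for some ordering of the coordinates and some $a\in[0,1]^d$,

$$\sum_{e=1}^d a_e\le b,\qquad s_e\le a_e\prod_{f<e}(1-a_f)\quad(e=1,\dots,d). \tag{2}$$

The set $S_d(b)$ is compact. Summing (2) gives

$$\sum_e s_e\le1-\prod_e(1-a_e)\le1. \tag{3}$$

Replacing $a$ by $\lambda a$ shows that $\lambda S_d(b)\subseteq S_d(\lambda b)$ for $0\le\lambda\le1$.

A *$b$-assignment* gives each node $i$ a vector of *shares* $(s_{i,e})_{e\ni i}\in S_{d_i}(b)$. We will show that $\gamma$ is governed by the finite-dimensional quantity

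$$\Gamma_b(G)=\max_{b\text{-assignments}}\ \min_{e=\{i,j\}}\ s_{i,e}\,s_{j,e},\qquad b=K/k .$$

### 3.3 From Information to Additive Values

In the *one-node problem*, we are given a variable $X$, tables $p(X,Y_e)$ for $e=1,\dots,d$, and a reference $k$-clustering $Z_e$ of $X$ for each table. We call the clusters of $Z_e$ *classes*, and also write $X$ for the set of data points. We look for a single clustering $T$ that imitates all the references. Define

$$u_e(x)=\sum_y p(x,y)\log\frac{p(y\mid Z_e(x))}{p(y)},\qquad v_e(x)=\max(u_e(x),0).$$

Here probabilities refer to table $e$, and terms with $p(x,y)=0$ are omitted. Extend both functions additively to sets. Then $v_e(X)\ge u_e(X)=I(Z_e;Y_e)$.

**PROPOSITION 3.1.** *Let $U_1,\dots,U_d,F\subseteq X$. Suppose that the sets $U_e\setminus F$ are pairwise disjoint, and that $U_e\setminus F$ meets at most $n_e$ classes of $Z_e$. Then some clustering $T$ with at most $\sum_e n_e+|F|+1$ clusters satisfies $I(T;Y_e)\ge v_e(U_e)$ for all $e$.*

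PROOF. Delete from $U_e$ the points with $u_e(x)\le0$, so that $u_e(U_e)=v_e(U_e)$. The clusters of $T$ are the singletons of $F$, the nonempty intersections of each $U_e\setminus F$ with the classes of $Z_e$, and one cluster for all remaining points.

Fix $e$. We have

$$I(T;Y_e)=\sum_t p(t)\,D_{KL}\big(p(Y_e|t)\,\|\,p(Y_e)\big),$$

and all terms are nonnegative. If $t$ lies inside a class $z$ of $Z_e$, its term equals

$$u_e(t)+p(t)\,D_{KL}\big(p(Y_e|t)\,\|\,p(Y_e|z)\big)\ge u_e(t).$$

The set $U_e$ is a union of such clusters, and the claim follows. □

The last inequality is the centroid inequality used in [8] and in [2, Proposition 3.1].

## 4. THE RATIONING ALGORITHM

Rationing starts from a separate co-clustering of every edge and visits each node once (Algorithm 1).

> **Input:** the tables, and reference $k$-clusterings $(Z_{i,e},Z_{j,e})$ for each edge $e=\{i,j\}$
>
> **Output:** one clustering $\tilde X_i$ per node
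>
> **For each** node $i$ **do**
>
> 1. For each edge $e=\{i,j\}$, set $Y_e=\tilde X_j$ if $j$ has been visited, and $Y_e=Z_{j,e}$ otherwise.
> 2. Obtain $\tilde X_i$ by solving the one-node problem for $X_i$, with these $Y_e$ and the references $Z_{i,e}$.
>
> **Algorithm 1: Rationing.**

Suppose that step 2 always achieves $I(\tilde X_i;Y_e)\ge r_{i,e}\,I(Z_{i,e};Y_e)$. If $i$ is visited before $j$, then

$$I(\tilde X_i;\tilde X_j)\ \ge\ r_{j,e}\,I(\tilde X_i;Z_{j,e})\ \ge\ r_{i,e}\,r_{j,e}\,I(Z_{i,e};Z_{j,e}). \tag{4}$$

We now give two implementations of step 2.

### 4.1 Many Clusters

**PROPOSITION 4.1.** *For every one-node problem and every $s\in S_d(b)$, there is a clustering $T$ with at most $bk+d^2+d+1$ clusters such that $I(T;Y_e)\ge s_e\,I(Z_e;Y_e)$ for all $e$.*

PROOF. Take the ordering and the vector $a$ from (2). We maintain a set $R$ of unclaimed points, initially $X$. Before step $e$ it satisfies

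$$v_f(R)\ge v_f(X)\prod_{g<e}(1-a_g)\qquad\text{for all }f\ge e. \tag{5}$$

Put $n=d-e+1$. We use twice the fact that a vertex of a unit cube intersected with $n$ linear equations has at most $n$ fractional coordinates.

First, give each class $z$ of $Z_e$ a variable $\phi_z\in[0,1]$. Minimize $\sum_z\phi_z$ subject to

$$\sum_z\phi_z\,v_f(R\cap z)=a_e\,v_f(R)\qquad(f\ge e).$$

The constant vector $a_e$ is feasible. An optimal vertex therefore has at most $a_ek$ coordinates equal to 1, and at most $a_ek+n$ nonzero coordinates. Let $R'$ be the part of $R$ in the classes with $\phi_z>0$.

Second, give each point $x\in R'$ a variable $\psi_x\in[0,1]$, and require

$$\sum_{x\in R'}\psi_x\,v_f(x)=a_e\,v_f(R)\qquad(f\ge e).$$

The choice $\psi_x=\phi_{Z_e(x)}$ is feasible. Take a vertex. Let $U_e=\{x:\psi_x>0\}$, and let $F_e$ consist of the at most $n$ points with fractional $\psi_x$. By (5),

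$$v_e(U_e)\ge a_e\,v_e(R)\ge s_e\,v_e(X).$$

Now remove from $R$ the points with $\psi_x=1$. Each later edge $f$ loses at most $a_ev_f(R)$, so (5) is preserved.

With $F=\bigcup_eF_e$, the sets $U_e\setminus F$ are disjoint. The values of $n$ sum to $d(d+1)/2$. Proposition 3.1 thus gives the required clustering, with at most $bk+d(d+1)+1$ clusters. □

**PROPOSITION 4.2.** *Let $K>\Delta^2+\Delta+1$ and $\lambda=1-(\Delta^2+\Delta+1)/K$. For every input and every $(K/k)$-assignment $s$, there are $K$-clusterings with*

$$\rho_e\ge\lambda^2\,s_{i,e}\,s_{j,e}\qquad\text{for all }e=\{i,j\}.$$

PROOF. Run Algorithm 1 with optimal references. At node $i$, apply Proposition 4.1 to $\lambda s_i\in S_{d_i}(\lambda K/k)$. This uses at most $\lambda K+\Delta^2+\Delta+1=K$ clusters. Now apply (4). □

The merging requires two linear programs per node and incident edge. We do not claim that optimal references are easy to find. Inequality (4) holds for arbitrary references, such as those produced by two-way DataLoom on each table.

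### 4.2 Few Clusters

Shares of order $1/d$ are available as soon as there are $d+1$ clusters.

**PROPOSITION 4.3.** *If $k>d$, every one-node problem has a $k$-clustering $T$ with $I(T;Y_e)\ge I(Z_e;Y_e)/(52d)$ for all $e$.*

PROOF. Ignore edges with $v_e(X)=0$, and rescale the others so that $v_e(X)=1$. Put $\theta=1/(26d)$ and $q=\lfloor(k-1)/d\rfloor\ge1$. By Proposition 3.1, it suffices to give each edge a set of value at least $\theta/2$ at a cost of at most $q$ clusters.

If some point has $v_e(x)\ge\theta/2$, let $U_e=\{x\}$ and put $x$ in $F$. Call the other edges *light*.

Since $k\le(q+1)d\le2qd$, the classes of a light edge $e$ can be grouped into at most $2d$ bundles of at most $q$ classes. Cut each bundle greedily into pieces of $v_e$-value in $[\theta,3\theta/2)$, discarding a remainder of value below $\theta$. This produces at least

$$\frac{1-2d\theta}{3\theta/2}=16d$$

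disjoint pieces. Let each light edge choose one of its pieces $P_e$, uniformly and independently. For $f\ne e$, define

$$h_{fe}=\frac{2\,v_e(P_f\cap P_e)}{v_e(P_e)}.$$

Conditioning on $P_e$ and using the disjointness of the pieces of $f$, we get $\mathbb E\,h_{fe}\le1/(8d)$. For a set $J$ of light edges, let

$$W_J=\prod_{e\in J}\max\Big(0,\ 1-\sum_{f\in J\setminus\{e\}}h_{fe}\Big).$$

We prove by induction on $|J|$ that $\mathbb EW_{J\cup\{g\}}\ge\frac12\mathbb EW_J$ for every light $g\notin J$.

All factors lie in $[0,1]$, and the product of the factors of $W_J$ other than that of $e$ is at most $W_{J\setminus\{e\}}$. Adding $g$ lowers the factor of $e$ by at most $h_{ge}$. It also introduces a new factor, which is at least $1-\sum_{e\in J}h_{eg}$. Changing the factors one at a time gives

$$W_{J\cup\{g\}}\ge W_J-\sum_{e\in J}(h_{ge}+h_{eg})\,W_{J\setminus\{e\}} .$$

The variable $W_{J\setminus\{e\}}$ is independent of $(P_e,P_g)$. By induction, its mean is at most $2\,\mathbb EW_J$. Hence

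$$\mathbb EW_{J\cup\{g\}}\ge\mathbb EW_J-d\cdot\frac1{4d}\cdot2\,\mathbb EW_J=\tfrac12\mathbb EW_J .$$

As $W_\emptyset=1$, some choice of pieces makes the product over all light edges positive. For this choice, the sets $U_e=P_e\setminus\bigcup_{f\ne e}P_f$ are disjoint. Each meets at most $q$ classes and has value greater than $v_e(P_e)/2\ge\theta/2$. □

**PROPOSITION 4.4.** *If $k>\Delta$, every input has $k$-clusterings with $\rho_e\ge1/(52^2d_id_j)$ on every edge $e=\{i,j\}$. If $2\le k\le\Delta$, then $\gamma(G;k,k)=0$.*

PROOF. The first statement follows from Proposition 4.3 and (4).

For the second, choose a node $X$ and $k$ of its neighbors $Y_1,\dots,Y_k$, and make all other variables constant. Let $X$ take the values $0,\dots,k$ with $p(x)\propto\eta^x$, where $0<\eta<1$. Let the $Y_e$ be conditionally independent bits with

$$p(Y_e=1\mid x)=\tfrac12+\tfrac14\,\mathbf 1[x=e].$$

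Write $p_e=p(X=e)\le1/2$, so that $p(Y_e=1)\le5/8$. Isolating the point $e$ and applying Pinsker's inequality gives $\mathrm{OPT}_e\ge2(1/8)^2p_e=p_e/32$.

Any $k$-clustering $T$ of $X$ puts two points $f<e$ in one cluster $t$. Then $p(t)\ge p_e/\eta$, and $Y_e$ is uniform on every other cluster. Mutual information is at most the average divergence from any fixed distribution, and $D_{KL}\le\chi^2$. Therefore

$$I(T;Y_e)\le p(t)\,D_{KL}\big(p(Y_e|t)\,\|\,\text{uniform}\big)\le\frac{p_e^2}{4p(t)}\le\frac{\eta\,p_e}4 .$$

Thus $\rho_e\le8\eta$, and $\eta$ is arbitrary. □

## 5. A MATCHING WORST CASE

We now show that Proposition 4.2 cannot be improved asymptotically. We first build a table on which the losses at the two endpoints multiply. We then show that the losses at a node obey (2). Both steps are expressed through the *collision probability*

$$c(Z|T)=\sum_t p(t)\sum_z p(z|t)^2\ \in[0,1].$$

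### 5.1 One Edge

The table must prevent its endpoints from coordinating their losses. A diagonal table would not do, since both endpoints could keep the same classes. We use random signs instead.

**PROPOSITION 5.1.** *For all sufficiently large $k$ and all $0<\varepsilon\le1/8$, there is a pair $(Z,Z')$ on $[k]^2$, with uniform marginals and positive mutual information, such that every Markov chain $T-Z-Z'-T'$ of finite variables satisfies*

$$\frac{I(T;T')}{I(Z;Z')}\le c(Z|T)\,c(Z'|T')+O\Big(\varepsilon+\sqrt{\tfrac{\log k}{k}}\Big).$$

*The implied constant is absolute.*

PROOF. Put $\xi=4\sqrt{(\log k)/k}$. We first find $M\in\{\pm1\}^{k\times k}$ such that, for all doubly stochastic $A$ and $B$,

$$\operatorname{tr}(AMBM^\top)\le\operatorname{tr}A\cdot\operatorname{tr}B+\xi k^2. \tag{6}$$

Choose $M$ uniformly at random. If $A$ and $B$ are permutation matrices, the left side has the form $\sum_{z,z'}M_{zz'}M_{\pi(z)\pi'(z')}$. Its mean is the product of the numbers of fixed points, which is $\operatorname{tr}A\cdot\operatorname{tr}B$.

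Changing one entry of $M$ changes this sum by at most 4. By the bounded differences inequality [13], a function of $N$ independent variables with this property exceeds its mean by more than $\tau$ with probability at most $\exp(-\tau^2/(8N))$. For $N=k^2$ and $\tau=\xi k^2$, this is $k^{-2k}<(k!)^{-2}$. So some $M$ satisfies (6) for all pairs of permutation matrices. Every doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff's theorem), so (6) follows by bilinearity.

Let $P$ be the matrix with all entries $1/k$, and let $\bar M=(\mathrm{Id}-P)M(\mathrm{Id}-P)$. The matrix $\bar M$ has zero row and column sums, and its entries lie in $[-4,4]$. Applying (6) to $(P,\mathrm{Id})$ and $(\mathrm{Id},P)$ gives

$$\|\bar M\|_F^2\ge k^2-\operatorname{tr}(PMM^\top)-\operatorname{tr}(MPM^\top)\ge k^2(1-2/k-2\xi). \tag{7}$$

Define

$$p(z,z')=\frac{1+\varepsilon\bar M_{zz'}}{k^2}.$$

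For a Markov chain as in the statement, $p(t,t')=p(t)p(t')(1+\varepsilon r_{tt'})$, where

$$r_{tt'}=\sum_{z,z'}p(z|t)\,p(z'|t')\,\bar M_{zz'}\in[-4,4].$$

Let $\varphi(u)=(1+u)\log(1+u)-u$. Since $\sum p(t)p(t')r_{tt'}=0$, we have $I(T;T')=\sum p(t)p(t')\varphi(\varepsilon r_{tt'})$. Also $\varphi(0)=\varphi'(0)=0$ and $\varphi''(u)=1/(1+u)$. Hence

$$\frac{\varepsilon^2Q}{2(1+4\varepsilon)}\le I(T;T')\le\frac{\varepsilon^2Q}{2(1-4\varepsilon)},\qquad Q=\sum_{t,t'}p(t)p(t')\,r_{tt'}^2. \tag{8}$$

Set $A_{zy}=k\sum_tp(t)\,p(z|t)\,p(y|t)$, and define $B$ from $T'$ in the same way. These matrices are symmetric, positive semidefinite and doubly stochastic. Their traces are $k\,c(Z|T)$ and $k\,c(Z'|T')$. Expanding the square,

$$k^2Q=\operatorname{tr}(A\bar MB\bar M^\top)=\operatorname{tr}\big((A-P)M(B-P)M^\top\big)\le\operatorname{tr}(AMBM^\top).$$

The inequality holds because $A-P=(\mathrm{Id}-P)A(\mathrm{Id}-P)$ lies between $0$ and $A$ in the semidefinite order, and likewise for $B$. By (6), $Q\le c(Z|T)\,c(Z'|T')+\xi$.

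For $T=Z$ and $T'=Z'$, (7) gives $Q\ge1-2/k-2\xi$. Using (8) for both the numerator and the denominator,

$$\frac{I(T;T')}{I(Z;Z')}\le\frac{1+4\varepsilon}{1-4\varepsilon}\cdot\frac{c(Z|T)\,c(Z'|T')+\xi}{1-2/k-2\xi},$$

which implies the claim for large $k$. □

### 5.2 One Node

With far fewer than $k^2$ clusters, a clustering can rarely predict two independent $k$-valued coordinates at once. We use this to replace an arbitrary clustering by one in which each cluster serves a single edge.

**PROPOSITION 5.2.** *Let $Z=(Z_1,\dots,Z_d)$ be uniform on $[k]^d$, and let $T$ be a $K$-clustering of $Z$, where $K\ge k$. Put $\eta=(dK/k^2)^{1/3}$. Then there is $s\in S_d(K/k)$ with $c(Z_e|T)\le s_e+3\eta$ for all $e$.*

PROOF. *Placing bets.* Call coordinate $e$ *heavy* at a point $z$ of cluster $t$ if $p(Z_e=z_e|t)\ge\eta$. For given $t$ and $e$, at most $1/\eta$ values $z_e$ qualify. Two given coordinates are therefore both heavy at $Z$ with probability at most $K/(\eta k)^2=\eta/d$.

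Independently for each cluster $t$, draw a point $z^t$ from $p(Z|t)$. If $e$ is the first heavy coordinate at $z^t$, let $t$ *bet in direction $e$* on the event $Z_e=z^t_e$. If there is no heavy coordinate, $t$ does not bet. Define

$$s_e=\sum_{t\text{ bets in direction }e}p(T=t,\ Z_e=z^t_e).$$

Let $q_e$ be the posterior probability, given $T$, of the value actually taken by $Z_e$. Then $\mathbb Eq_e=c(Z_e|T)$, and

$$\mathbb Es_e=\mathbb E\big[q_e\cdot\mathbf 1[e\text{ is the first heavy coordinate at }Z]\big]\ge c(Z_e|T)-2\eta .$$

Here one $\eta$ accounts for $q_e<\eta$. The other accounts for $e$ and an earlier coordinate both being heavy.

Each $s_e$ is a sum of independent terms in $[0,1/k]$, so $\operatorname{Var}s_e\le\mathbb Es_e/k$. Since $\sum_es_e\le1$, the variances sum to at most $1/k$. We can therefore fix bets for which $|s_e-\mathbb Es_e|\le k^{-1/2}\le\eta$ for all $e$. It remains to show that $s\in S_d(K/k)$.

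*Counting the winnings.* Let $a_ek$ be the number of distinct values on which bets are placed in direction $e$. Then $a\in[0,1]^d$ and $\sum_ea_e\le K/k$. Order the directions so that $m_e=1-a_e$ is nonincreasing.

The event that the cluster of $Z$ wins a bet in direction $e$ has probability $s_e$, and these events are disjoint. A win in direction $e$ requires $Z_e$ to be one of $a_ek$ fixed values. By the independence of the coordinates,

$$R_e:=1-s_1-\dots-s_e\ \ge\ m_1\cdots m_e. \tag{9}$$

*Recovering the form (2).* Put $R_0=1$ and $m'_e=R_e/R_{e-1}$, with $m'_e=1$ if $R_{e-1}=0$. The numbers $a'_e=1-m'_e\in[0,1]$ satisfy

$$s_e=a'_e\prod_{f<e}(1-a'_f).$$

It suffices to prove $\sum_em'_e\ge\sum_em_e$, which we do by a standard majorization argument. Let $n$ be the last index with $m_n>0$; if there is none, we are done. By (9), $D_e=\sum_{f\le e}\log(m'_f/m_f)\ge0$ for $e\le n$. Summation by parts gives

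$$\sum_{e\le n}(m'_e-m_e)\ge\sum_{e\le n}m_e\log\frac{m'_e}{m_e}=\sum_{e<n}(m_e-m_{e+1})D_e+m_nD_n\ge0 .$$

For $e>n$ we have $m'_e\ge0=m_e$. Thus $\sum_ea'_e\le\sum_ea_e\le K/k$. □

### 5.3 The Whole Graph

**PROPOSITION 5.3.** *There is an absolute constant $C$ such that, for every $G$ and $k\ge2$, some joint distribution of all the modalities yields an input with the following property. For every $K\ge k$ and every choice of $K$-clusterings, there is a $(K/k)$-assignment $s$ with*

$$\rho_e\le s_{i,e}\,s_{j,e}+\delta\quad\text{for all }e=\{i,j\},\qquad\delta=C\Big(\frac{\Delta K}{k^2}\Big)^{1/3}.$$

PROOF. Suppose first that $k$ is large enough for Proposition 5.1. Independently for each edge $e=\{i,j\}$, let $(Z_{i,e},Z_{j,e})$ be a copy of the pair from that proposition, with $\varepsilon=k^{-1/3}/8$. Set

$$X_i=(Z_{i,e})_{e\ni i}.$$

Then $X_i$ is uniform on $[k]^{d_i}$. As $G$ is simple, $X_i-Z_{i,e}-Z_{j,e}-X_j$ is a Markov chain. The two middle variables are $k$-clusterings, so $\mathrm{OPT}_e=I(Z_{i,e};Z_{j,e})>0$.

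Proposition 5.1 now gives

$$\rho_e\le c(Z_{i,e}|\tilde X_i)\,c(Z_{j,e}|\tilde X_j)+O(k^{-1/3}).$$

Apply Proposition 5.2 at every node to obtain $s$. Shares and collision probabilities are at most 1, so the product above is at most $s_{i,e}s_{j,e}+6(\Delta K/k^2)^{1/3}$. This proves the claim, because $k^{-1/3}\le(\Delta K/k^2)^{1/3}$.

For the finitely many smaller $k$, use the same construction with $Z_{i,e}=Z_{j,e}$ uniform. Then $\rho_e\le1$, and we choose $C$ so that $\delta\ge1$. □

## 6. THE PRICE OF MULTI-MODALITY

### 6.1 Exact Guarantees

Combining Sections 4 and 5 gives our main result.

**PROPOSITION 6.1.** *For $K\ge k\ge2$ and $K>\Delta^2+\Delta+1$,*

$$-\frac{2(\Delta^2+\Delta+1)}K\ \le\ \gamma(G;k,K)-\Gamma_{K/k}(G)\ \le\ C\Big(\frac{\Delta K}{k^2}\Big)^{1/3}.$$

*In particular, for fixed $G$, $\gamma(G;k,k)\to\Gamma_1(G)$ as $k\to\infty$. More generally, fix targets $r_e\in[0,1]$. Retentions $\rho_e\ge r_e-o(1)$ are achievable with $k$-clusterings, uniformly over inputs, if and only if some 1-assignment has $r_e\le s_{i,e}s_{j,e}$ on every edge.*

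PROOF. Proposition 4.2 gives the left inequality and the sufficiency of the condition. Proposition 5.3 gives the right inequality. If the targets are achievable, it also gives, for each $k$, a 1-assignment with $r_e\le s_{i,e}s_{j,e}+o(1)$. By compactness, a subsequence of these converges to the required assignment. □

Let $\alpha_d$ be the unique root in $(0,1/d]$ of

$$\sum_{n=0}^{d-1}\frac{\alpha}{1-n\alpha}=1. \tag{10}$$

For example, $\alpha_2=(3-\sqrt5)/2$ and $\alpha_3\approx0.237$.

**PROPOSITION 6.2.**

*(a) A star with $d$ leaves has $\Gamma_1=\alpha_d$, and $\kappa/d\le\alpha_d\le\exp(1/d)\,\kappa/d$.*

*(b) Every $d$-regular graph has $\kappa^2/d^2\le\Gamma_1\le\exp(2/d)\,\kappa^2/d^2$.*

*(c) Every cycle has $\Gamma_1=4/27$.*

*(d) Every $d$-regular graph has $\Gamma_b=1/d^2$ for all $b\ge d$.*

PROOF. We first show that every $s\in S_d(1)$ satisfies

$$\prod_es_e\le\exp(1)\,(\kappa/d)^d. \tag{11}$$

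Let $L=d/\kappa-d$, so that $\log((L+d)/L)=1$. Using (2), $\sum_ea_e\le1$, and $a\exp(-ua)\le\exp(-1)/u$ for $u>0$, we obtain

$$\prod_es_e\le\prod_ea_e(1-a_e)^{d-e}\le\exp(L)\prod_ea_e\exp\big(-(L+d-e)a_e\big)\le\frac{\exp(L-d)}{\prod_{n=0}^{d-1}(L+n)}.$$

Inequality (11) follows, since

$$\sum_{n=0}^{d-1}\log(L+n)\ge\int_L^{L+d}\log u\,du-1=d\log(d/\kappa)+L-d-1 .$$

(a) Each leaf can take the share 1. If all shares of the center are at least $\alpha>0$, then $\alpha\le1/d$, and summing (2) over $f<e$ gives $\prod_{f<e}(1-a_f)\le1-(e-1)\alpha$. Hence $a_e\ge\alpha/(1-(e-1)\alpha)$. Equality in these bounds makes every share $\alpha$, so the best value is $\alpha_d$. For $\alpha<1/d$, the left side of (10) is at most $-\log(1-d\alpha)$, which gives $\alpha_d\ge\kappa/d$. The upper bound follows from (11).

(b) Equal shares $\alpha_d$ give the lower bound. For the upper bound, multiply $s_{i,e}s_{j,e}$ over all edges and regroup the factors by node. There are $d/2$ edges per node, so

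$$\Gamma_b(G)\le\max_{s\in S_d(b)}\Big(\prod_es_e\Big)^{2/d}. \tag{12}$$

Now apply (11).

(c) For $s\in S_2(1)$ we have $s_1s_2\le a_1(1-a_1)^2\le4/27$, so (12) gives the upper bound. The choice $a=(1/3,2/3)$ yields the shares $(1/3,4/9)$. Orient the cycle, and let each node give $1/3$ to its outgoing edge and $4/9$ to its incoming edge. Every edge then receives $4/27$.

(d) The choice $a_e=1/(d-e+1)$ makes all shares $1/d$. The upper bound follows from (3), (12) and the inequality of arithmetic and geometric means. □

Extra clusters thus help surprisingly little. On the triangle, $k$ clusters per modality give a limiting guarantee of $4/27$, and $2k$ clusters give $1/4$. The limit then stays at $1/4$ for every larger budget $K=o(k^2)$. With $k^2$ clusters, intersecting the two references at each node gives every edge its full optimum.

### 6.2 Comparison with CWO and Weighted Sums

On the input of Proposition 5.3, rationing gives every edge at least $\Gamma_1(G)-o(1)$, and $\Gamma_1(G)$ is a positive constant. The two approaches from Section 1 do not, if their optimization problems are solved exactly.

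**PROPOSITION 6.3.** *Fix a connected graph $G$ with at least two edges. Take the input of Proposition 5.3 with $K=k$, so that $\delta=O(k^{-1/3})$.*

*(a) If CWO ends with retention at least $1-\theta$ on the last edge it visits, then every adjacent edge has retention at most $\theta+2\delta$.*

*(b) For all nonnegative weights, not all zero, every maximizer of (1) over $k$-clusterings has an edge with retention at most $\delta+(|\mathcal E|\delta)^{1/3}=O(k^{-1/9})$. The weights may depend on the input.*

PROOF. Let $s$ be the 1-assignment that Proposition 5.3 associates with the clusterings.

(a) If $e$ and $f$ meet at $i$, then (3) gives $\rho_e+\rho_f\le s_{i,e}+s_{i,f}+2\delta\le1+2\delta$.

(b) Up to a positive factor, (1) equals $\sum_e\omega_e\rho_e$, where $0\le\omega_e\le1$ and $\omega_{e^*}=1$ for some edge $e^*$. Let $\mu$ be the maximum $\omega$-weight of a matching in $G$. Clustering optimally along that matching shows that the maximizer has $\sum_e\omega_e\rho_e\ge\mu$.

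Consider

$$\Phi(\sigma)=\sum_{e=\{i,j\}}\omega_e\,\sigma_{i,e}\,\sigma_{j,e}$$

on the product of the simplices $\{\sigma_i\ge0:\sum_e\sigma_{i,e}\le1\}$. This function is affine in each node's vector. Its maximum is therefore attained when each node selects at most one edge, and it equals $\mu$.

Let $\tau=\min_es_{i,e}s_{j,e}$, so that all shares are at least $\tau$. Some endpoint $i$ of $e^*$ has degree at least 2. Its vector $a$ in (2) has $a_1,a_2\ge\tau$, and (3) gives

$$\sum_es_{i,e}\le\sum_ea_e-a_1a_2\le1-\tau^2 .$$

We can thus increase $s_{i,e^*}$ by $\tau^2$ without leaving the simplex. This increases $\Phi$ by at least $\tau^3$, so $\Phi(s)\le\mu-\tau^3$. Consequently,

$$\mu\le\sum_e\omega_e\rho_e\le\Phi(s)+|\mathcal E|\delta\le\mu-\tau^3+|\mathcal E|\delta .$$

Hence $\tau\le(|\mathcal E|\delta)^{1/3}$, and the edge that attains $\tau$ has retention at most $\tau+\delta$. □

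## 7. CONCLUSION

For every fixed interaction graph, we determined which fractions of the pairwise optima can be promised simultaneously as the number of clusters grows. Rationing attains these fractions when given optimal co-clusterings of the individual tables, and one family of inputs shows that no method can promise more. For the extension proposed in [2], in which movies are linked to users, descriptions and cast, the limiting guarantee is $\alpha_3\approx0.237$.

These are worst-case statements about mutual information. Our hard inputs have weakly dependent tables and independent edges. Real modalities often reinforce each other, so the results are compatible with the accuracy gains reported in [2].

Two questions remain open. The first is the exact guarantee for moderate $k>\Delta$, where we do not expect the constant of Proposition 4.3 to be sharp. The second is how the guarantee improves when the edges at a node are assumed to share information.
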